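\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[scale=0.8]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{Def}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{Rem}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bsg}{\boldsymbol{\sigma}}
\newcommand{\bep}{\boldsymbol{\varepsilon}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title[Infinite-order Stability in Multiple Populations]{Infinite-order Stability in Multiple Populations: Doubly Exponential Orders and Transcendental Preferences}
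\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Evolution of preferences, multi-mutation stability, multi-player games, jointly controlled lotteries, algebraic numbers}

\begin{abstract}
We study the stability of observable preferences against multiple mutations in the multi-population model of Tu and Juang.
A configuration whose data are algebraic numbers resists every finite number of mutant types if and only if it resists one mutant type per population equipped with a correlation device.
For rational data of size $s$, this property is decidable, and it suffices to test $2^{2^{s^{O(1)}}}$ types per population.
The double exponential is necessary: a three-player game with $O(k)$ actions and payoffs in $\{-1,0,1\}$ can have a pure outcome that maximizes total fitness and is stable of order exactly $2^{2^k}$.
The algebraic hypothesis cannot be dropped.
We give a family of three-player games in which an infinite-order stable configuration exists exactly when a payoff parameter is transcendental,
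and a four-player game with integer payoffs in which infinite-order stability is attainable, but only with transcendental preferences.
\end{abstract}
\maketitle


\section{Introduction}

In the \emph{indirect evolutionary approach} of \citet{GY}, subjective preferences govern behavior, and material payoffs govern which preferences survive.
When preferences are observable, mutants can recognize one another and reserve special behavior for their own kind (\citealp{Rob}; \citealp{DEY}).
Several mutant types that arrive together can do more, because they can use their types to take turns in costly and rewarding roles.\footnote{%
Polymorphic groups of preference mutants are also considered by \citet{HK} and \citet{HM}.
For multiple mutations of strategies, see \citet{GRS}.}
\citet{TJ} measure resistance to such groups by an \emph{order of stability}: a configuration is stable of order $m$ if it withstands $m$ mutant types in each population.

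For $n$-player games played within a single population, \citet[Theorem~3.14]{TJ} prove that order $n+1$ implies every order.
For games played between $n$ populations, they give necessary conditions and sufficient conditions for infinite-order stability, and they leave open whether the single-population theorem has an analogue.
This is our starting point.
\emph{Which configurations withstand every finite number of mutant types, and how many types must be tried in order to find out?}

We first characterize these configurations when payoffs, utilities, population shares, and incumbent strategies are algebraic numbers.
Imagine a single mutant type in each population, together with a public lottery that selects an equilibrium in every match involving a mutant.
We prove that infinite-order stability is equivalent to resistance to such \emph{correlated mutations} (Theorem~\ref{thm:char}).
The incumbents may be polymorphic and may play mixed strategies.
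It follows that infinite-order stability of a configuration with rational data is decidable.
If the data have size $s$, then order $2^{2^{s^{O(1)}}}$ implies every order (Theorem~\ref{thm:upper}).

This bound is very far from $n+1$, yet only the polynomial in its top exponent can be improved.
For each $k$ we construct a three-player game with $k+3$, $k+3$, and $4k$ actions, and with all payoffs in $\{-1,0,1\}$,
in which a pure outcome is stable of order $2^{2^k}$ and of no higher order (Theorem~\ref{thm:lower}).
The outcome maximizes total fitness, so its eventual failure is not caused by inefficiency.

The restriction to algebraic numbers is needed as soon as there are three populations.
We exhibit three-player games $G_t$, depending affinely on $t>0$, that have an infinite-order stable configuration if and only if $t$ is transcendental (Theorem~\ref{thm:trans}).
Hence no finite Boolean combination of polynomial inequalities in the payoffs characterizes the existence of such a configuration.
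Transcendental numbers can even be forced by a game that contains none.
In a certain four-player game with integer payoffs, infinite-order stable configurations exist,
but each of them has a population in which no incumbent's preferences can be represented by algebraic utilities (Theorem~\ref{thm:pref}).

The closest earlier result on the arithmetic side comes from cryptography.
Proving and extending an assertion of \citet{Yao}, \citet{KW} determine which coins can be simulated by a function of independent finite random variables so that the result is independent of each single variable.
With two variables the possible biases are the rational ones, and with three or more they are the algebraic ones.
Mutant types play the role of these variables, but that theorem settles neither direction of our problem.
A match may contain only two mutants, who cannot simulate an irrational lottery in this sense.
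Conversely, an invasion does not require all mutant types to face the same lottery.
Our proof lets different types take part in the deviation with different intensities, and uses the trace of a number field to make these intensities agree across all coalitions.
One ingredient, the rational approximation of a Lagrange interpolation polynomial, is used by \citet{AC} to realize algebraic numbers as values of absorbing games.

Section~\ref{sec:basic} recalls the model.
Section~\ref{sec:alg} contains the characterization and the two bounds, and Section~\ref{sec:trans} treats transcendental data.
Section~\ref{sec:concl} discusses what remains open.
Appendix~\ref{sec:tools} records the algebraic tools, and Appendix~\ref{sec:proofs} contains the proofs.


\section{Essential Notions and Notation}\label{sec:basic}

\subsection*{The Underlying Game and Configurations}

We work in the model of \citet[Section~4]{TJ}.
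There are $n\geq 2$ players, indexed by $N=\{1,\dots,n\}$, with finite action sets $A_i$.
Put $A=\prod_i A_i$.
The material payoff, or fitness, is given by $\pi=(\pi_1,\dots,\pi_n)\colon A\to\mathbb{R}^n$.
A \emph{type} is a utility function $A\to\mathbb{R}$.
Payoffs and utilities extend to mixed-strategy profiles by expectation.
A constant utility function is called \emph{indifferent}.
Different constants count as different types, so indifferent types are never in short supply.

Player $i$ is drawn from population $i$, in which types have a distribution $\mu_i$ with finite support $T_i$.
The draws are independent, and the players observe each other's types.
A \emph{configuration} $(\mu,b)$ consists of $\mu=(\mu_1,\dots,\mu_n)$ and, for each $\bth\in T=\prod_i T_i$, a Nash equilibrium $b(\bth)$ of the game with utilities $\theta_1,\dots,\theta_n$.
The types in $T_i$ are the \emph{incumbents}.
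The configuration is \emph{monomorphic} if $T$ has one element.
The \emph{average fitness} of a type in population $i$ is the expectation of $\pi_i$, given that player $i$ has this type.

\begin{Def}
A configuration is \emph{algebraic} if the payoffs $\pi_i(\ba)$, the incumbents' utilities $\theta_i(\ba)$, the shares $\mu_i(\theta_i)$, and the probabilities in all $b(\bth)$ are algebraic numbers.
It is \emph{rational} if they are rational.
The \emph{size} of a rational configuration is the number of bits needed to list all these numbers, or $2^n$ if that is larger.\footnote{%
The latter can happen only if some player has a single action.}
\end{Def}

\subsection*{Multi-mutation Stability Concept}

A \emph{mutation} consists of a nonempty set $J\subseteq N$,
a finitely supported distribution $\upsilon_i$ of \emph{mutant} types outside $T_i$ for each $i\in J$,
and an extension $\widetilde b$ of $b$ that assigns a Nash equilibrium to every new profile of types.
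At \emph{entry shares} $\bep\in(0,1)^J$, population $i\in J$ becomes $(1-\varepsilon_i)\mu_i+\varepsilon_i\upsilon_i$.
The other populations are unchanged, and we put $\varepsilon_i=0$ for $i\notin J$.

\begin{Def}\label{def:stable}
A mutation \emph{invades} $(\mu,b)$ if the following hold along some sequence of entry shares $\bep\to 0$.
\begin{enumerate}[label=\upshape(I\arabic*)]
\item\label{I1} The average fitness of every mutant type is at least the lowest average fitness of an incumbent in its population.
\item\label{I2} Some population contains two types with different average fitnesses.
\end{enumerate}
The configuration is \emph{stable of order $m$} if no mutation with at most $m$ mutant types in each population invades it.
It is \emph{stable} if it is stable of order $1$, and \emph{infinite-order stable} if it is stable of every order.\footnote{%
Conditions~\ref{I1} and~\ref{I2} negate the two alternatives in Definition~4.2 of \citet{TJ}, which are read separately at each $\bep$, as in their proofs.
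By their Lemma~4.4, it makes no difference whether one tests mutations of order exactly $m$ or at most $m$.}
\end{Def}

A pure outcome $\ba\in A$ is stable of order $m$ if some configuration with $b(\bth)=\ba$ for all $\bth\in T$ is stable of order $m$.

In a stable configuration, the vector $\pi(b(\bth))$ is the same for all $\bth\in T$
(\citealp[Proposition~4.6]{TJ}; \citealp[Theorem~3.8]{TJ24}).
We denote it by $\pi^*$.

For $H\subseteq N$, put $T_{-H}=\prod_{i\notin H}T_i$.
We use the pair $(H,\bth)$, with $\bth\in T_{-H}$, to describe a \emph{match} in which the players in $H$ are mutants and the others are the incumbents $\bth$.
Let $E(H,\bth)$ be the set of mixed-strategy profiles $\bsg$ such that, for every $i\notin H$, the strategy $\sigma_i$ is a best reply of $\theta_i$ to $\bsg_{-i}$.
Every equilibrium of such a match lies in $E(H,\bth)$.
If the mutants are indifferent, every element of $E(H,\bth)$ is an equilibrium.
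By Nash's theorem, any strategies of the players in $H$ can be completed to an element of $E(H,\bth)$.

First-order stability already implies that a lone mutant cannot affect anyone's fitness without losing some of its own.

\begin{lem}\label{lem:lone}
Let $(\mu,b)$ be stable, and let $\bsg\in E(\{i\},\bth)$ for some $i\in N$ and $\bth\in T_{-\{i\}}$.
Then either $\pi_i(\bsg)<\pi_i^*$ or $\pi(\bsg)=\pi^*$.
\end{lem}


\section{The Algebraic Case}\label{sec:alg}

\subsection*{Correlated Mutations}

To an incumbent, a diverse group of mutants looks like a single mutant type whose matches are resolved by a lottery.
The next definition takes this description literally.

\begin{Def}\label{def:corr}
A \emph{correlated mutation} consists of a nonempty set $J\subseteq N$ and, for each nonempty $H\subseteq J$ and each $\bth\in T_{-H}$, a vector $w(H,\bth)$ in the convex hull of $\pi(E(H,\bth))$.
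We put $w(\varnothing,\bth)=\pi(b(\bth))$.
Each population in $J$ has one mutant type, written $*$.
At entry shares $\bep$, the match $(H,\bth)$ has probability
\[
\prod_{i\in H}\varepsilon_i\prod_{i\notin H}(1-\varepsilon_i)\mu_i(\theta_i),
\]
and the average fitness of a type in population $i$ is the expectation of $w_i$, given that player $i$ has this type.
The correlated mutation \emph{invades} if \ref{I1} and \ref{I2} hold along some sequence $\bep\to0$.
A configuration is \emph{correlation-proof} if no correlated mutation invades it.
\end{Def}

By Carath\'eodory's theorem, each $w(H,\bth)$ is the payoff of a lottery over $n+1$ equilibria.
Thus correlation-proofness, unlike infinite-order stability, is a statement about a fixed finite number of real variables.

\subsection*{Stability Results}

\begin{thm}\label{thm:char}
Let $(\mu,b)$ be a configuration in an $n$-player game.
\begin{enumerate}[label=\upshape(\roman*)]
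\item\label{char:a} If $(\mu,b)$ is correlation-proof, then it is infinite-order stable.
\item\label{char:b} If $(\mu,b)$ is algebraic and infinite-order stable, then it is correlation-proof.
\end{enumerate}
\end{thm}

Part~\ref{char:a} follows by averaging over mutant types.
For part~\ref{char:b}, finitely many types must reproduce the effect of the lotteries.
An approximation is not enough, since \ref{I1} may hold with equality.
We give each mutant type an intensity $z$ close to $1/2$.
It earns exactly what it would earn by acting as the correlated mutant with probability $z$ and as a randomly drawn incumbent otherwise.
The intensities are chosen in a number field so that, once the types in a match are known, only a rational lottery remains to be performed.
Counting the types in this construction gives a multi-population counterpart of the order $n+1$.

\begin{thm}\label{thm:upper}
There is an absolute constant $c\in\mathbb{N}$ such that a rational configuration of size $s$ is infinite-order stable if and only if it is stable of order $2^{2^{s^c}}$.
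Moreover, it is decidable whether a given rational configuration is infinite-order stable.
\end{thm}

\subsection*{Venture Games}

All our examples belong to one class.
Two partners may stay out or start a venture, and any attempt at a venture harms the remaining players.

\begin{Def}\label{def:venture}
In a \emph{venture game}, $n\geq3$, players $1$ and $2$ are the \emph{partners}, and the players in $B=\{3,\dots,n\}$ are the \emph{bystanders}.
The partners' common action set is the disjoint union of three \emph{blocks} $\{0\}$, $\{u\}$, and $V$.
Their payoffs $(\pi_1,\pi_2)$ are
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{r|c|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{0} & \multicolumn{1}{c}{u} & \multicolumn{1}{c}{V}\\ \cline{2-4}
0 & 0,\ 0 & 0,\ -1 & 0,\ -1\\ \cline{2-4}
u & -1,\ 0 & -1,\ 1 & -1,\ -1\\ \cline{2-4}
V & -1,\ 0 & -1,\ -1 & \text{arbitrary}\\ \cline{2-4}
\end{array}
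\]
where the last entry may depend on the whole action profile.
Each bystander receives $0$ if $a_1=a_2=0$, and $-1$ otherwise.
\end{Def}

A \emph{mismatch} occurs when the partners choose actions in different blocks.
In that case $\pi_1+\pi_2\leq-1$.
Since the partners randomize independently, a mismatch has probability zero only if both strategies are supported on one common block.

\begin{Def}
Let $t>0$.
A tuple $\bth_B$ of bystander types \emph{permits the rate $t$} if some $\bsg\in E(\{1,2\},\bth_B)$ pays the partners $(t,-t)$.
It \emph{enforces the rate $t$} if, in addition, every $\bsg\in E(\{1,2\},\bth_B)$ with $\pi_1(\bsg)+\pi_2(\bsg)\geq0$
either has both partners playing $0$, or pays them $(-1,1)$ or $(t,-t)$.
\end{Def}

Mutant partners can harm an incumbent bystander at no cost to themselves if they can arrange the transfers $(-1,1)$ and $(t,-t)$ so that each of their types breaks even.
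A mutant bystander whom they spare then has an advantage.
This leads to a question about matrices.

\begin{Def}
A nonzero matrix $M$ with entries in $\{-1,0,t\}$ is \emph{$t$-balanced} if $Mq=0$ and $p^{\top}M=0$ for some strictly positive probability vectors $p$ and $q$.
Let $\kappa(t)$ be the least $m$ for which there is a $t$-balanced matrix with at most $m$ rows and at most $m$ columns.
If there is none, let $\kappa(t)=\infty$.
\end{Def}

\begin{lem}\label{lem:reduce}
Let $(\mu,b)$ be a configuration in a venture game, and let $t>0$.
\begin{enumerate}[label=\upshape(\roman*)]
\item\label{red:a} Suppose that both partners play $0$ in every $b(\bth)$, and that some tuple of incumbent bystanders permits the rate $t$.
If $\kappa(t)<\infty$, then $(\mu,b)$ is not stable of order $\kappa(t)$.
\item\label{red:b} Suppose that $(\mu,b)$ is monomorphic, that $0$ is strictly dominant for both incumbent partners, and that the incumbent bystanders enforce the rate $t$.
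Then $(\mu,b)$ is stable of every order $m<\kappa(t)$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:kappa}
The function $\kappa$ has the following properties.
\begin{enumerate}[label=\upshape(\roman*)]
\item\label{kap:a} $\kappa(1/m)=m+1$ for every positive integer $m$.
\item\label{kap:b} For $t>0$, the value $\kappa(t)$ is finite if and only if $t$ is algebraic.
\end{enumerate}
\end{lem}

Part~\ref{kap:b} is a variant of known facts about matrix pencils, and we include a proof for completeness.\footnote{%
Rational pencils with positive left and right null vectors at a prescribed algebraic number are constructed by \citet[Proposition~17]{KW} and, with positive entries, by \citet{AC}.
The converse is a determinant argument of the kind used to bound the degree of the value of a stochastic game; see \citet{OB}.}

\subsection*{A Doubly Exponential Lower Bound}

We now let a bystander enforce an extremely small rate by using only the payoffs $-1$, $0$, and $1$.\footnote{%
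The two devices in this example are familiar in the complexity theory of games.
Repeated squaring produces doubly exponentially small equilibrium probabilities in \citet{EY},
and an opponent who tests quadratic equations in the strategies of two other players appears in \citet{Han}.}

\begin{example}\label{ex:square}
For $k\geq1$, define a three-player venture game $\Gamma_k$ with $V=\{v_0,v_1,\dots,v_k\}$ as follows.
On $V\times V$, let $X_l$ and $Y_l$ be the indicator functions of $a_1=v_l$ and $a_2=v_l$.
Player $3$ has $4k$ actions, called \emph{tests}.
They are the functions
\begin{equation}\label{eq:tests}
X_l-Y_l\quad(1\leq l\leq k),\qquad 2X_1-1,\qquad X_l-X_{l-1}Y_{l-1}\quad(2\leq l\leq k),
\end{equation}
and their negatives.
Put $h=X_kY_k$.
If both partners choose actions in $V$ and player $3$ chooses the test $g$, then
\[
(\pi_1,\pi_2)=
\begin{cases}
(h+g,\,-h) & \text{if $g(v_k,v_k)\leq0$,}\\
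(h,\,g-h) & \text{if $g(v_k,v_k)=1$.}
\end{cases}
\]
All tests take values in $\{-1,0,1\}$, and $h$ vanishes except at $(v_k,v_k)$.
Hence all payoffs lie in $\{-1,0,1\}$.

The partners' joint payoff in the block $V$ is $g$.
If player $3$ is spiteful, they can avoid a joint loss there only by giving every test mean zero.
The probabilities of $v_1,v_2,v_3,\dots$ must then be $1/2,1/4,1/16,\dots$, each being the square of the one before.
\end{example}

\begin{thm}\label{thm:lower}
Let $k\geq1$, and let $\ba^*$ be a pure outcome of $\Gamma_k$ in which both partners play $0$.
Then $\ba^*$ maximizes the sum of material payoffs.
It is stable of order $2^{2^k}$, but not of order $2^{2^k}+1$.
The order $2^{2^k}$ is attained by a monomorphic rational configuration of size $O(k^3)$.
\end{thm}

The order in Theorem~\ref{thm:upper} therefore cannot be lowered to $2^{2^{o(s^{1/3})}}$, even for three players.
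In a symmetric three-player game under single-population matching, by comparison, four mutant types always suffice.


\section{The Transcendental Case}\label{sec:trans}

\subsection*{Transcendental Payoffs}

The simplest venture game has its rate written into the payoff table.

\begin{example}\label{ex:Gt}
For $t>0$, let $G_t$ be the three-player venture game with $V=\{v\}$ in which $(v,v)$ pays the partners $(t,-t)$.
Player $3$ has any fixed finite set $A_3$ of actions, which affect no payoff.
Every type of player $3$ enforces the rate $t$.

Consider a monomorphic configuration in which $0$ is strictly dominant for both partners.
If $t=1/\sqrt2$, then the matrix
\[
\begin{pmatrix} -1 & t & 0\\ t & -1 & t\\ 0 & t & -1 \end{pmatrix}
\]
is $t$-balanced, with $p$ and $q$ proportional to $(1,\sqrt2,1)$.
Thus three mutant types in each partner population, joined by one mutant bystander, can invade.

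A correlated mutation invades for every $t$.
Take $J=N$.
When two mutant partners meet the incumbent bystander, let them play $(v,v)$ with probability $1/(1+t)$ and $(u,u)$ otherwise.
In all other matches, let the partners play $0$.
Then the incumbent bystander has negative average fitness, and every other type has average fitness $0$.
\end{example}

\begin{thm}\label{thm:trans}
The game $G_t$ has an infinite-order stable configuration if and only if $t$ is transcendental.
In that case, the monomorphic configuration of Example~\ref{ex:Gt} is infinite-order stable but not correlation-proof.
\end{thm}

Recall that a set is \emph{semialgebraic} if it is defined by a finite Boolean combination of polynomial inequalities with real coefficients.
A semialgebraic subset of the line is a finite union of points and intervals.
The set of positive transcendental numbers is not of this form, and $G_t$ depends affinely on $t$.
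We obtain the following.

\begin{cor}\label{cor:semi}
Among the three-player games with $3$, $3$, and $|A_3|$ actions, those having an infinite-order stable configuration do not form a semialgebraic set.
\end{cor}

\begin{Rem}
\citet[Theorem~4.10]{TJ} prove that a \emph{strict union equilibrium}, at which every deviation by a coalition strictly lowers that coalition's total payoff, is infinite-order stable.
If $|A_3|=1$, staying out in $G_t$ meets this requirement except for two ties, namely the deviations of $\{1,2\}$ to $(u,u)$ and to $(v,v)$.
These two ties are enough to make stability depend on transcendence.
By the Tarski--Seidenberg theorem, any condition built from polynomial inequalities and quantifiers over finitely many mixed or correlated strategies is semialgebraic.
Hence no such weakening of strict union equilibrium is both necessary and sufficient for all real payoffs.
\end{Rem}

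Three is the smallest number of populations for which the two stability concepts can differ.

\begin{prop}\label{prop:two}
If $n=2$, a configuration with arbitrary real data is infinite-order stable if and only if it is correlation-proof.
\end{prop}

\subsection*{Transcendental Preferences}

A modeler may decline to use transcendental payoffs, but preferences are an output of the model.
With a second bystander, the rate can be set by a mixed equilibrium between the bystanders, and hence by their preferences.
Say that a type has \emph{algebraic preferences} if it is a positive affine transformation of a utility function with algebraic values, and \emph{transcendental preferences} otherwise.

\begin{thm}\label{thm:pref}
Consider the four-player venture game with $V=\{v\}$ and $A_3=A_4=\{0,1\}$ in which $(v,v)$ pays the partners $(1+a_3,\,-1-a_3)$.
\begin{enumerate}[label=\upshape(\roman*)]
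\item\label{pref:a} This game has an infinite-order stable configuration.
\item\label{pref:b} In every infinite-order stable configuration, at least one of populations $3$ and $4$ consists entirely of types with transcendental preferences.
\end{enumerate}
\end{thm}

All payoffs in this game are integers between $-2$ and $2$.
The bystanders protect themselves by inducing a rate at which no finite group of mutant partners can settle its accounts.


\section{Conclusion}\label{sec:concl}

For algebraic configurations, an unlimited supply of mutant types has exactly the invading power of a correlation device.
For rational configurations, the number of types needed is doubly exponential in the worst case.
For arbitrary real data and three populations, the correlation device can be strictly stronger, and infinite-order stability has no semialgebraic description.

Several questions remain.
Our upper and lower bounds agree only up to the polynomial in the top exponent.
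Our examples rely on mutants who exactly break even, as the definition of stability allows, and we have not determined what happens in generic games.
Finally, Theorem~\ref{thm:upper} concerns a given configuration.
We do not know whether it is decidable that a given outcome of a game with integer payoffs is supported by some infinite-order stable configuration.
Theorem~\ref{thm:pref} shows that a search through algebraic configurations would not be enough.


\appendix
\section{Algebraic Tools}\label{sec:tools}

Let $K\subset\mathbb{R}$ be a number field of degree $d$.
It has $d$ embeddings $\tau\colon K\to\mathbb{C}$, one of which is the inclusion, written $\mathrm{id}$.
The \emph{trace} $\Tr\gamma=\sum_\tau\tau(\gamma)$ and the \emph{norm} $\prod_\tau\tau(\gamma)$ of $\gamma\in K$ are rational.
They are integers if $\gamma$ is an algebraic integer.
We can always write $K=\mathbb{Q}(\alpha)$ with $\alpha$ an algebraic integer.

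\begin{lem}\label{lem:round}
Let $K=\mathbb{Q}(\alpha)$ be as above, and let $R\geq1$ satisfy $|\tau(\alpha)|\leq R$ for all $\tau$.
Put $\chi_{\mathrm{id}}=1/2$, and $\chi_\tau=0$ for $\tau\neq\mathrm{id}$.
For each positive integer $Q$, there is a random variable $\xi$ with at most $2^d$ values, all in $Q^{-1}\mathbb{Z}[\alpha]$, such that
\[
\EE\,\tau(\xi)=\chi_\tau\qquad\text{and}\qquad|\tau(\xi)-\chi_\tau|\leq dR^d/Q\qquad\text{for every $\tau$.}
\]
\end{lem}

\begin{proof}
Let $f$ be the minimal polynomial of $\alpha$.
The polynomial
\[
\frac{f(x)}{2f'(\alpha)(x-\alpha)}=\sum_{l=0}^{d-1}c_lx^l
\]
has real coefficients and takes the value $\chi_\tau$ at $\tau(\alpha)$.
Round each $c_l$ at random to one of the two adjacent multiples of $1/Q$, so that the result $C_l$ has mean $c_l$.
Put $\xi=\sum_lC_l\alpha^l$.
Since the $C_l$ are rational, $\tau(\xi)-\chi_\tau=\sum_l(C_l-c_l)\tau(\alpha)^l$.
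Both claims follow.
\end{proof}

We use two classical results of \citet{Tar}.
The first-order theory of the real field is decidable, and a nonempty subset of $\mathbb{R}^\ell$ defined by a first-order formula with algebraic coefficients contains a point with algebraic coordinates.
We also need a quantitative form of the second result.
It is the combination of the bounds for quantifier elimination and for sample points in \citet[Theorems~14.16 and~13.22]{BPR}.

\begin{thm}\label{thm:BPR}
Let a nonempty set $\mathcal{X}\subseteq\mathbb{R}^\ell$ be defined by a formula $\forall y\,\exists z\,\Phi(x,y,z)$,
where $y$ and $z$ are blocks of real variables and $\Phi$ is a Boolean combination of sign conditions on integer polynomials.
Suppose that the total number of variables, the number of polynomials, their degrees, and the bit lengths of their coefficients are all at most $q$, where $q\geq2$.
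Then $\mathcal{X}$ contains a point
\[
\bigl(f_1(\beta)/f_0(\beta),\dots,f_\ell(\beta)/f_0(\beta)\bigr),
\]
where $\beta$ is a real root of a nonzero polynomial $f$, $f_0(\beta)\neq0$,
and $f,f_0,\dots,f_\ell$ are integer polynomials whose degrees and coefficient bit lengths are at most $2^{q^{O(1)}}$.
\end{thm}


\section{Proofs of Theorems}\label{sec:proofs}

Subtracting a constant from $\pi_i$ does not affect \ref{I1} or \ref{I2}.
In arguments about a general stable configuration, we therefore assume that $\pi^*=0$.
The payoffs of venture games are left as defined.

All mutants that we construct are indifferent.
Fix $\bar{\bth}\in T$.
The \emph{default play} in a match is obtained by replacing the mutant in each position $i$ by $\bar\theta_i$ and applying $b$.
It is an equilibrium of the match.
It pays the zero vector whenever all $b(\bth)$ do.
We use the default play wherever no other play is specified.

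\begin{proof}[Proof of Lemma~\ref{lem:lone}]
Suppose that $\pi_i(\bsg)>0$.
Let one mutant type enter population $i$, and let $\bsg$ be played in the match $(\{i\},\bth)$.
The mutant has positive average fitness, and the incumbents in population $i$ have $0$.
This contradicts stability.

Now suppose that $\pi_i(\bsg)=0$ and $\pi_j(\bsg)\neq0$ for some $j$.
Let one mutant type enter each of populations $i$ and $j$.
If $\pi_j(\bsg)<0$, let $\bsg$ be played in the match $(\{i\},\bth)$.
If $\pi_j(\bsg)>0$, let it be played instead in the match obtained from this one by replacing $\theta_j$ with the mutant.
In both cases all types in population $i$ earn $0$, and the mutant in population $j$ earns strictly more than $\theta_j$.
This again contradicts stability.
\end{proof}

\begin{lem}\label{lem:vanish}
Let $(\mu,b)$ be stable with $\pi^*=0$, and let the correlated mutation $(J,w)$ invade it.
Then $w(H,\bth)=0$ whenever $|H|\leq1$.
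\end{lem}

\begin{proof}
The case $H=\varnothing$ is the definition of $\pi^*$.
Let $i\in J$.
As $\bep\to0$, every incumbent's average fitness tends to $0$.
That of the mutant in population $i$ tends to an average, with positive weights, of the numbers $w_i(\{i\},\bth)$.
By \ref{I1}, this average is nonnegative.
By Lemma~\ref{lem:lone}, each of the numbers is nonpositive, and so each is zero.
Thus every profile used with positive probability in the lottery for $(\{i\},\bth)$ gives player $i$ the payoff $0$.
By Lemma~\ref{lem:lone} again, it gives every player $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
For~\ref{char:a}, suppose that a mutation $(J,\upsilon,\widetilde b)$ invades.
Let $w(H,\bth)$ be the expected payoff vector under $\widetilde b$ in the match $(H,\bth)$, the mutant types being drawn from $\prod_{i\in H}\upsilon_i$.
This defines a correlated mutation.
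At each $\bep$, the incumbents' average fitnesses are unchanged, and that of $*$ in population $i$ is the $\upsilon_i$-average of those of the original mutants.
Hence \ref{I1} is preserved.
If \ref{I2} failed for the correlated mutation, then in each population the incumbents would have a common average fitness.
The original mutants would each earn at least this amount, and exactly this amount on average.
They would thus all earn it, contrary to \ref{I2} for the original mutation.

\smallskip

For~\ref{char:b}, let $(\mu,b)$ be algebraic and stable, and suppose that a correlated mutation $(J,w)$ invades it.
We construct an invading mutation with finitely many types.

\smallskip
\noindent\textbf{Step 1}: \emph{Algebraic lotteries.}
For each nonempty $S\subseteq J$ and each $\bth'\in T_{-S}$, write
\[
w(S,\bth')=\sum_{l=0}^n\lambda_{(S,\bth',l)}\,\pi\bigl(\bsg_{(S,\bth',l)}\bigr),
\]
where the weights form a probability vector and each $\bsg_{(S,\bth',l)}$ lies in $E(S,\bth')$.
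For the given $J$, let $\mathcal{X}$ be the set of all arrays $(\lambda,\bsg)$ of this kind whose correlated mutation invades.
The constraints on an array are polynomial inequalities, and average fitnesses are polynomials in $(\lambda,\bsg,\bep)$.
Invasion says that for every $\bar\varepsilon>0$ there is $\bep\in(0,1)^J$, with all coordinates below $\bar\varepsilon$, at which \ref{I1} and \ref{I2} hold.
So $\mathcal{X}$ is a nonempty set defined by a first-order formula with algebraic coefficients.
We may therefore assume that all weights $\lambda$ are algebraic.

By Lemma~\ref{lem:vanish}, $w(S,\bth')=0$ when $|S|\leq1$.
A \emph{label} is a triple $e=(S,\bth',l)$ with $|S|\geq2$ and $\lambda_e>0$.
Let $L$ be the number of labels; by \ref{I2}, $L\geq1$.
Let $K=\mathbb{Q}(\alpha)\subset\mathbb{R}$ be a number field containing the weights $\lambda_e$ of all labels and all shares $\mu_i(\theta_i)$.
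Let $d$ and $R$ be as in Lemma~\ref{lem:round}.
Choose $\Lambda\geq1$ and a positive integer $D$ such that each of these weights and shares $\gamma$ satisfies
\begin{equation}\label{eq:height}
\gamma\geq1/\Lambda,\qquad|\tau(\gamma)|\leq\Lambda\ \text{ for all $\tau$},\qquad D\gamma\ \text{ is an algebraic integer.}
\end{equation}
Put
\begin{equation}\label{eq:param}
\eta=\frac{1}{dL(8\Lambda^2)^n},\qquad Q=\lceil dR^d/\eta\rceil,\qquad r=(DQ)^n,
\end{equation}
and take $\xi$ from Lemma~\ref{lem:round}.
Since $\eta\leq1/4$, each value $z$ of $\xi$ lies in $[1/4,3/4]$.
Also $|\tau(z)|\leq\eta$ for $\tau\neq\mathrm{id}$.

\smallskip
\noindent\textbf{Step 2}: \emph{Rational lotteries.}
Fix a match $(H,\bth)$ with $H\subseteq J$ and $|H|\geq2$.
A label $e=(S,\bth',l)$ \emph{fits} this match if $S\subseteq H$ and $\bth'$ agrees with $\bth$ outside $H$.
In that case $\bsg_e\in E(S,\bth')\subseteq E(H,\bth)$.
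For a fitting label $e$ and a vector $\bz=(z_i)_{i\in H}$ of values of $\xi$, define
\begin{equation}\label{eq:F}
F_e(\bz)=\lambda_e\prod_{i\in S}z_i\prod_{i\in H\setminus S}(1-z_i)\mu_i(\theta_i')\in K,
\qquad P_e(\bz)=\Tr F_e(\bz).
\end{equation}
Since $rF_e(\bz)$ is an algebraic integer, $rP_e(\bz)$ is an integer.

We check that the $P_e(\bz)$ can serve as probabilities.
With sums taken over fitting labels, we have
\[
F_e(\bz)\geq(4\Lambda)^{-n},\qquad
\sum_eF_e(\bz)=\sum_{\substack{S\subseteq H\\|S|\geq2}}\ \prod_{i\in S}z_i\prod_{i\in H\setminus S}(1-z_i)
\leq1-\prod_{i\in H}(1-z_i)\leq1-4^{-n}.
\]
For $\tau\neq\mathrm{id}$, we have $|\tau(F_e(\bz))|\leq\eta(2\Lambda)^n$.
Hence
\[
|P_e(\bz)-F_e(\bz)|\leq d\eta(2\Lambda)^n=(4\Lambda)^{-n}/L.
\]
It follows that $P_e(\bz)\geq0$ and $\sum_eP_e(\bz)\leq1$.

Next let $\bZ=(Z_i)_{i\in H}$ consist of independent copies of $\xi$, and fix $i\in H$.
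Because $|S|\geq2$, there is some $j\in S\setminus\{i\}$.
For $\tau\neq\mathrm{id}$, the variable $\tau(F_e(\bZ))$ is the product of $\tau(Z_j)$, which has mean zero, and a function of the other coordinates.
Its conditional expectation given $Z_i$ therefore vanishes.
Summing over the embeddings gives
\begin{equation}\label{eq:key}
\EE[P_e(\bZ)\mid Z_i]=\EE[F_e(\bZ)\mid Z_i]\quad\text{for every $i\in H$},
\qquad\text{and so}\qquad\EE P_e(\bZ)=\EE F_e(\bZ).
\end{equation}

\smallskip
\noindent\textbf{Step 3}: \emph{The mutation.}
In each population $i\in J$, introduce one indifferent type for each pair $(z,\omega)$, where $z$ is a value of $\xi$ and $\omega\in\mathbb{Z}/r\mathbb{Z}$.
Give it the weight $\PP(\xi=z)/r$.
There are at most $2^dr$ such types.

For each match $(H,\bth)$ with $|H|\geq2$ and each $\bz$, choose disjoint subsets of $\mathbb{Z}/r\mathbb{Z}$ of sizes $rP_e(\bz)$, one for each fitting label $e$.
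When the mutants in the match have types $(z_i,\omega_i)_{i\in H}$, let $\bsg_e$ be played if $\sum_{i\in H}\omega_i$ lies in the subset of $e$.
In all other cases use the default play.\footnote{%
Adding independent uniform residues is the classical jointly controlled lottery; see \citet{AM} and \citet[Proposition~2]{KW}.}
Conditional on $\bz$ and on any one $\omega_i$, the sum is uniformly distributed.
The label $e$ is thus selected with conditional probability $P_e(\bz)$.

\smallskip
\noindent\textbf{Step 4}: \emph{Average fitness.}
An average fitness conditions on the type of only one player.
By~\eqref{eq:key}, all average fitnesses may therefore be computed with $F_e$ in place of $P_e$.
By~\eqref{eq:F}, they are then the same as in the following experiment.
Independently of everyone else, a mutant of type $(z,\omega)$ in population $i$ takes the role $*$ with probability $z$, and the role $\theta_i\in T_i$ with probability $(1-z)\mu_i(\theta_i)$.
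Each incumbent takes its own type as its role.
If the roles form the match $(S,\bth')$, the payoff vector is $w(S,\bth')$.
Here we have used that the default play pays zero, and that $w(S,\bth')=0$ for $|S|\leq1$.

Let $\bep$ be a term of the sequence along which $(J,w)$ invades, with all coordinates below $1/2$.
Let the new mutation enter with shares $2\bep$.
Since $\EE\,\xi=1/2$, a random member of population $i$ has the role $*$ with probability $\varepsilon_i$, and the role $\theta_i$ with probability
\[
(1-2\varepsilon_i)\mu_i(\theta_i)+\varepsilon_i\mu_i(\theta_i)=(1-\varepsilon_i)\mu_i(\theta_i).
\]
These are the probabilities of Definition~\ref{def:corr}.
Let $\varPi_*$ and $\varPi_{\theta_i}$ be the average fitnesses in population $i$ under $(J,w)$ at $\bep$.
Under the new mutation at $2\bep$, each incumbent $\theta_i$ still earns $\varPi_{\theta_i}$, and the type $(z,\omega)$ earns
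\[
z\,\varPi_*+(1-z)\sum_{\theta_i\in T_i}\mu_i(\theta_i)\varPi_{\theta_i}\geq\min_{\theta_i\in T_i}\varPi_{\theta_i}.
\]
This gives \ref{I1}.
If two incumbents in some population earn different amounts, \ref{I2} also holds.
Otherwise $\varPi_*$ differs from the incumbents' common average fitness in some population, and since $z>0$, so does that of $(z,\omega)$.
Hence the new mutation invades.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Theorem~\ref{thm:char}, a rational configuration is infinite-order stable if and only if the set $\mathcal{X}$ of Step~1 is empty for every $J$.
This is decidable by Tarski's theorem.

For the bound, let the configuration be stable but not infinite-order stable, so that some $\mathcal{X}$ is nonempty.
Call a quantity \emph{admissible} if it is at most $2^{2^{s^{O(1)}}}$, with an absolute implied constant.
Sums and products of $2^{s^{O(1)}}$ uniformly admissible quantities are admissible.
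It suffices to show that the number $2^dr$ in Step~3 can be made admissible.

There are at most $2^n|T|\leq s^2$ matches $(H,\bth)$, so $L\leq(n+1)s^2$.
The formula for $\mathcal{X}$ has the form required in Theorem~\ref{thm:BPR}.
It has $s^{O(1)}$ variables and $s^{O(1)}$ polynomials, of degree at most $2n$.
After denominators are cleared, their coefficients have $s^{O(1)}$ bits.
Take the point of $\mathcal{X}$ given by that theorem.
Let $c_f$ be the leading coefficient of $f$, and let $\delta\leq2^{s^{O(1)}}$ bound the degrees of $f,f_0,\dots,f_\ell$.
Then $\alpha=c_f\beta$ is an algebraic integer, and $K=\mathbb{Q}(\alpha)$ has degree $d\leq\delta$.
By Cauchy's bound on the roots of $f$, we may take $R$ admissible.

The numbers $\gamma_j=c_f^{\,\delta}f_j(\beta)$ lie in $\mathbb{Z}[\alpha]$, and all $|\tau(\gamma_j)|$ are bounded by an admissible number $W\geq1$.
The norm of a nonzero $\gamma_j$ is a nonzero integer, so $|\tau(\gamma_j)|\geq W^{1-d}$ for every $\tau$.
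The weight of a label has the form $\lambda_e=\gamma_j/\gamma_0>0$.
Consequently
\[
W^{-d}\leq|\tau(\lambda_e)|\leq W^d\qquad\text{for every $\tau$.}
\]
The norm of $\gamma_0$ has absolute value at most $W^d$, and its product with $\lambda_e$ is an algebraic integer.
The shares $\mu_i(\theta_i)$ have a common denominator at most $2^s$.
Thus~\eqref{eq:height} holds with some $\Lambda,D\leq2^sW^d$.
By~\eqref{eq:param}, the quantities $1/\eta$, $Q$, $r$, and $2^dr$ are all admissible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
For~\ref{red:a}, let the incumbents $\bth_B$ permit the rate $t$.
Take a $t$-balanced matrix $M$ with at most $\kappa(t)$ rows and columns, and let $p$ and $q$ be its probability vectors.
Introduce a mutant of weight $p_x$ in population $1$ for each row $x$, a mutant of weight $q_y$ in population $2$ for each column $y$, and one mutant type in population $3$.
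When $x$ and $y$ meet $\bth_B$ and $M_{xy}\neq0$, let an element of $E(\{1,2\},\bth_B)$ be played that pays the partners $(M_{xy},-M_{xy})$.
For $M_{xy}=t$, one exists by hypothesis.
For $M_{xy}=-1$, complete $(u,u)$ to an equilibrium.
Elsewhere use the default play, which pays zero.

Since $Mq=0$ and $p^\top M=0$, all types in populations $1$ and $2$ earn $0$.
The mutant in population $3$ earns $0$, whereas $\theta_3$ earns a negative amount because $M\neq0$.
Thus the mutation invades.

\smallskip

For~\ref{red:b}, suppose that a mutation with at most $m<\kappa(t)$ types in each population invades along a sequence $\bep\to0$.
Incumbent partners play $0$ and receive $0$ in every match.
By \ref{I1}, every mutant partner has nonnegative average fitness along the sequence.

We first show that both partners play $0$ whenever all bystanders are incumbents.
When a mutant partner faces incumbents only, its payoff is minus the probability that it does not play $0$.
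This payoff is the limit of its average fitness, so it plays $0$ in that match.
It remains to treat two mutant partners.
Let $1,2\in J$, put $p=\upsilon_1$ and $q=\upsilon_2$, and let $\bsg^{xy}$ be the profile played when the mutants $x$ and $y$ meet the incumbents $\bth_B$.
A mutant partner receives at most $0$ whenever the other partner is an incumbent.
Its expected payoff, given that the other partner is a mutant, is therefore nonnegative.
Letting $\bep\to0$, we obtain
\begin{equation}\label{eq:rows}
\sum_yq_y\pi_1(\bsg^{xy})\geq0\quad\text{for all $x$},\qquad
\sum_xp_x\pi_2(\bsg^{xy})\geq0\quad\text{for all $y$}.
\end{equation}
Hence $\sum_{x,y}p_xq_y(\pi_1+\pi_2)(\bsg^{xy})\geq0$.
Since $\bth_B$ enforces the rate $t$, no term of this sum is positive.
All terms are thus zero, and all inequalities in~\eqref{eq:rows} are equalities.
The matrix $M=(\pi_1(\bsg^{xy}))$ has entries in $\{-1,0,t\}$ and satisfies $Mq=0$ and $p^\top M=0$.
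As $m<\kappa(t)$, it is the zero matrix.
Enforcement now implies that both partners play $0$ in each $\bsg^{xy}$.

Fix a term $\bep$ of the sequence with $\sum_j\varepsilon_j<1$, and draw the types and then the actions of a random match.
Let $\mathcal{D}$ be the event $(a_1,a_2)\neq(0,0)$, and let $\mathcal{M}_j$ be the event that player $j$ is a mutant.
For $j\in B\cap J$, averaging \ref{I1} over the mutants in population $j$ gives $\PP(\mathcal{D}\mid\mathcal{M}_j)\leq\PP(\mathcal{D}\mid\mathcal{M}_j^{\mathsf c})$.
Hence $\PP(\mathcal{D}\cap\mathcal{M}_j)\leq\varepsilon_j\PP(\mathcal{D})$.
We have shown that $\mathcal{D}$ occurs only if some bystander is a mutant, so
\[
\PP(\mathcal{D})\leq\sum_{j\in B\cap J}\varepsilon_j\,\PP(\mathcal{D}).
\]
Thus $\PP(\mathcal{D})=0$.
Every type then earns $0$, which contradicts \ref{I2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
For~\ref{kap:a}, let $t=1/m$.
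The square matrix of order $m+1$ with $-1$ on the diagonal and $t$ elsewhere is $t$-balanced, with uniform $p$ and $q$.
Conversely, let $M$ be $t$-balanced with $m'$ columns.
Among its nonzero columns, choose a column $y$ with the largest weight $q_y$.
Since $p^\top M=0$, this column has an entry $-1$, say in row $x$.
The entries $t$ of this row lie in other nonzero columns.
Therefore
\[
0=(Mq)_x\leq-q_y+t(m'-1)q_y,
\]
which gives $m'\geq m+1$.

\smallskip

For~\ref{kap:b}, first let $M$ be $t$-balanced, of rank $\rho$.
Write $M=tM^+-M^-$, where $M^+$ and $M^-$ are the indicator matrices of the entries $t$ and $-1$.
Since $M\neq0$ and $Mq=0$, we have $M^+\neq0$, and hence $p^\top M^+q>0$.
Choose invertible real matrices $U_1$ and $U_2$ such that
\[
U_1MU_2=\begin{pmatrix}I_\rho&0\\0&0\end{pmatrix}.
\]
The rows of $U_1$ after the first $\rho$ may be any basis of the left kernel of $M$, and similarly for the columns of $U_2$ and the right kernel.
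So we may take row $\rho+1$ of $U_1$ to be $p^\top$, and column $\rho+1$ of $U_2$ to be $q$.
Put $M(x)=xM^+-M^-=M+(x-t)M^+$.
The leading minor of order $\rho+1$ of $U_1M(x)U_2$ equals
\[
(x-t)\,p^\top M^+q+O\bigl((x-t)^2\bigr).
\]
Thus $M(x)$ has rank greater than $\rho$ for some $x$.
Some minor of $M(x)$ of order $\rho+1$ is therefore a nonzero polynomial in $x$.
It has integer coefficients and vanishes at $t$, so $t$ is algebraic.

Conversely, let $t$ be algebraic, and apply Lemma~\ref{lem:round} to $K=\mathbb{Q}(t)$.
As $Q\to\infty$, we have $\Tr(zz')\to1/4$ and $\Tr(tzz')\to t/4$, uniformly over the values $z,z'$ of $\xi$.
Fix $Q$ so that all these traces are positive.
Multiplying by a common denominator $D$, we obtain positive integers
\[
n^+(z,z')=D\Tr(zz'),\qquad n^-(z,z')=D\Tr(tzz').
\]
For every $\gamma\in K$, we have $\EE\Tr(\gamma\xi)=\gamma/2$.
Hence
\begin{equation}\label{eq:even}
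\EE\bigl[t\,n^+(z,\xi)-n^-(z,\xi)\bigr]=0\qquad\text{for every value $z$ of $\xi$.}
\end{equation}
Choose an integer $r\geq\max(n^++n^-)$.
Form a block matrix whose $(z,z')$ block is an $r\times r$ circulant matrix with $n^+(z,z')$ entries $t$ and $n^-(z,z')$ entries $-1$ in each row and column, the other entries being $0$.
Give each row and each column with block index $z$ the weight $\PP(\xi=z)/r$.
By~\eqref{eq:even} and the symmetry of $n^+$ and $n^-$, this matrix is $t$-balanced.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The total payoff is $0$ at $\ba^*$.
If $(a_1,a_2)\neq(0,0)$, then $\pi_1+\pi_2\leq1$ and $\pi_3=-1$.
Thus $\ba^*$ maximizes the total payoff.

Put $t=2^{-2^k}$.
Suppose that the partners use strategies $x=(x_l)$ and $y=(y_l)$ supported on $V$.
By~\eqref{eq:tests}, all tests have mean zero if and only if
\begin{equation}\label{eq:square}
x_l=y_l=2^{-2^{l-1}}\qquad(1\leq l\leq k).
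\end{equation}
These numbers sum to less than $1$, so~\eqref{eq:square} defines a pair of strategies, with the remaining probability on $v_0$.
Under this pair, $h$ has mean $x_ky_k=t$.
The partners then receive $(t,-t)$ whatever player $3$ does.
Thus every type of player $3$ permits the rate $t$.
By Lemmas~\ref{lem:reduce}\ref{red:a} and~\ref{lem:kappa}\ref{kap:a}, no configuration with outcome $\ba^*$ is stable of order $2^{2^k}+1$.

Now let $\theta_i$ be the indicator function of $a_i=0$ for $i=1,2$, and let $\theta_3=-\pi_1-\pi_2$.
Then $\ba^*$ is an equilibrium for these types, and they form a monomorphic rational configuration of size $O(k^3)$.
We claim that $\theta_3$ enforces the rate $t$.
Extend each test by zero outside $V\times V$.
When player $3$ chooses $g$, we have $\pi_1+\pi_2=g-\phi$, where $\phi$ does not depend on $g$, is positive at every mismatch, and is zero elsewhere.
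So if $\theta_3$ plays a best reply at $\bsg$, then
\[
\pi_1(\bsg)+\pi_2(\bsg)=\min_g\EE\,g-\EE\,\phi=-\max_g|\EE\,g|-\EE\,\phi,
\]
because the set of tests is closed under negation.
This is nonnegative only if there is no mismatch and all tests have mean zero.
The partners then both play $0$, or both play $u$, or play~\eqref{eq:square}.
This proves the claim.
By Lemmas~\ref{lem:reduce}\ref{red:b} and~\ref{lem:kappa}\ref{kap:a}, the configuration is stable of order $2^{2^k}$.
\end{proof}

\begin{lem}\label{lem:out}
In every stable configuration of $G_t$, or of the game in Theorem~\ref{thm:pref}, both partners play $0$ in every $b(\bth)$.
\end{lem}

\begin{proof}
A lone mutant partner who plays $0$ receives $0$ in any equilibrium of its match.
Lemma~\ref{lem:lone} therefore gives $\pi_1^*\geq0$ and $\pi_2^*\geq0$.
In both games, $\pi_1+\pi_2$ is negative at a mismatch and zero otherwise.
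So in each $b(\bth)$ the partners play the same pure action.
The action $u$ would give $\pi_1^*<0$, and the action $v$ would give $\pi_2^*<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trans}]
In $G_t$, the partners' joint payoff is nonnegative only if they play the same pure action.
Hence every type of player $3$ enforces the rate $t$.
If $t$ is transcendental, then $\kappa(t)=\infty$, and the configuration of Example~\ref{ex:Gt} is infinite-order stable by Lemma~\ref{lem:reduce}\ref{red:b}.
That example shows that it is not correlation-proof.
If $t$ is algebraic, then $\kappa(t)<\infty$.
By Lemmas~\ref{lem:out} and~\ref{lem:reduce}\ref{red:a}, no configuration is stable of order $\kappa(t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
One direction is Theorem~\ref{thm:char}\ref{char:a}.
For the other, let $(\mu,b)$ be infinite-order stable, with $\pi^*=0$.
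For two players and arbitrary real payoffs, \citet[remark after Theorem~4.5]{TJ} show that no point in the convex hull of $\pi(A)$ then Pareto dominates $\pi^*$.
Suppose that a correlated mutation invades.
By Lemma~\ref{lem:vanish}, only a match between two mutants can have a nonzero payoff vector.
Hence all incumbents earn $0$, and \ref{I2} forces $J=\{1,2\}$.
If $w$ is the payoff vector of that match, the mutant in population $i$ earns $\varepsilon_{3-i}w_i$.
By \ref{I1} and \ref{I2}, the vector $w$ Pareto dominates $0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pref}]
For~\ref{pref:a}, fix a transcendental $x\in(0,1)$.
Consider the monomorphic configuration in which $0$ is strictly dominant for both partners and
\[
\theta_3(\ba)=a_3(1-2a_4),\qquad\theta_4(\ba)=a_4(a_3-x).
\]
Whatever the partners do, the bystanders face a game of matching-pennies form.
In its unique equilibrium, $a_3=1$ has probability $x$ and $a_4=1$ has probability $1/2$.
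The partners' joint payoff is nonnegative only if they play the same pure action, and $(v,v)$ then pays them $(1+x,-1-x)$.
Thus the bystanders enforce the rate $1+x$.
Lemmas~\ref{lem:reduce}\ref{red:b} and~\ref{lem:kappa}\ref{kap:b} give infinite-order stability.

For~\ref{pref:b}, consider a stable configuration that has incumbents $\theta_3$ and $\theta_4$, both with algebraic preferences.
Fix the partners' actions at $(v,v)$.
The game that remains between $\theta_3$ and $\theta_4$ has an equilibrium, and its set of equilibria is defined by polynomial inequalities with algebraic coefficients.
It therefore has an equilibrium in which the probability $x$ of $a_3=1$ is algebraic.
So $(\theta_3,\theta_4)$ permits the algebraic rate $1+x>0$.
By Lemmas~\ref{lem:out}, \ref{lem:reduce}\ref{red:a}, and~\ref{lem:kappa}\ref{kap:b}, the configuration is not infinite-order stable.
\end{proof}


\end{document}
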